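# On Stencils for Which the Induced Sparsity of the Higher Derivatives Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partially separable functions whose element functions all use the same finite set of index offsets, the stencil. The diagonals of the Hessian induce a set of diagonals for each higher derivative, and we ask when every induced diagonal can be nonzero. This holds for the fourth derivative if and only if it holds for all derivatives, and if and only if the stencil is a box, that is, a generalized arithmetic progression whose steps satisfy no short linear relation. For the third derivative we classify the possible shapes, where the shape is the convex hull of the stencil in its Freiman model of largest dimension. They are precisely the Hanner polytopes, although the shape alone does not decide exactness. For stencils of $m$ points and a fixed order $p\ge3$, the largest ratio between the numbers of induced and possibly nonzero diagonals is $\Theta(m^{p-2})$.

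*Keywords:* Induced sparsity, Partially separable functions, Helly property, Hanner polytopes

*MSC:* 65K05, 90C06, 52A35, 11P70

## 1. Introduction

We study the derivatives of a partially separable function [1]

$$
f(x)=\sum_{k\in\mathcal K}\phi_k(x_k,x_{k+d_1},\dots,x_{k+d_\beta}),\qquad x\in\mathbb R^n, \tag{1}
$$

where the $\phi_k$ are smooth and $\mathcal K$ is a nonempty set of admissible starting indices. The set $D=\{0,d_1,\dots,d_\beta\}$ of nonnegative integers is called the *stencil*.

Gundersen and Steihaug [2, 3] obtain the sparsity of the third derivative from that of the Hessian. A tensor element is stored when each pair of its indices is a nonzero position of the Hessian. For (1) the Hessian has the diagonals $I=\{|a-b|:a,b\in D\}$, and Theorem 8.1 of [3] gives the third derivative the diagonals $(i,j)$ with $i,j,i-j\in I$.

These diagonals contain every nonzero element, which is all that a storage scheme requires. They may contain more. For $D=\{0,1,3\}$ the diagonals $(2,1)$ and $(3,2)$ are stored, yet they vanish for all element functions. We ask for which stencils nothing of this kind happens, for the third derivative and for the higher ones.

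The question is a discrete form of a problem on translates of a convex body. Nachbin [4] and Sz.-Nagy [5] showed that pairwise intersecting translates always have a common point only when the body is a parallelepiped. Hanner [6] showed that four translates are enough for this conclusion. He also constructed a larger class of polytopes with the property for three translates, and Hansen and Lima [7] proved that his class is complete. A stencil need not be convex or connected, and it comes with no given dimension, so these theorems do not apply to it directly.

Cardinal et al. [8] proved that rectangles are the only polyominoes with Helly number two when rotated and reflected copies are allowed. Hoda [9] determined the large scale geometry of Helly graphs on which an abelian group acts properly and cocompactly. Triples of differences that are realized by three points of a set also occur in Beluhov's work on translation orders [10].

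We will determine all stencils for which the induced diagonals are exact at order four or higher (Theorem 3.1). At order three we will determine all shapes of such stencils (Theorem 4.4). We do not list the stencils of each shape, and we show that even the simplest shape has exponentially many. We also find the worst-case loss in storage (Theorem 5.1) and settle two natural classes of convex grid stencils (Section 6).

## 2. Induced and Attained Diagonals

### 2.1. Exact Stencils

Let $M=\max D$, $m=|D|$ and $\Delta=D-D$. A finite set $X\subset\mathbb Z$ is a *clique* if $X-X\subseteq\Delta$. It *fits* if $X+t\subseteq D$ for some integer $t$.

A diagonal of the derivative of order $p$ is a tuple $i_1\ge\dots\ge i_{p-1}\ge0$. It holds the elements with indices $(k+i_1,\dots,k+i_{p-1},k)$. We call it *induced* if $\{0,i_1,\dots,i_{p-1}\}$ is a clique, and *attained* if this set fits. Let $\mathbb I_p$ and $\mathbb A_p$ be the sets of induced and attained diagonals. Then $\mathbb A_p\subseteq\mathbb I_p$, and $\mathbb I_3$ is the set used in [3].

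A mixed derivative of $f$ vanishes unless all its variables occur in one element function, so every diagonal outside $\mathbb A_p$ is zero. If each $\phi_k$ is the exponential of the sum of its arguments, every diagonal in $\mathbb A_p$ has a positive element.

We say that $D$ is *exact at order $p$* if $\mathbb A_p=\mathbb I_p$. This means that every clique of at most $p$ points fits. Equivalently, any $p$ pairwise intersecting translates of $D$ have a common point. Exactness at one order implies exactness at the lower orders.

**Lemma 2.1.** *If $D$ is exact at order three, then*

$$
D=M-D\qquad\text{and}\qquad (D+D)\cap\Delta\subseteq D. \tag{2}
$$

**Proof.** If $x\in D$, then $x$ and $M-x$ are in $\Delta$. Conversely, if they are in $\Delta$, then $\{0,x,M\}$ is a clique. It can only fit with $t=0$, so $x\in D$. Hence
$$D=\{x: x\in\Delta,\ M-x\in\Delta\},$$
and this set is invariant under $x\mapsto M-x$. If $x=a+b\in\Delta$ with $a,b\in D$, then $M-x=(M-a)-b\in\Delta$, so $x\in D$. □

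### 2.2. Stencils on a Grid

Cliques and exactness are defined in the same way for a finite set $E\subset\mathbb Z^r$, using $\Delta_E=E-E$.

**Lemma 2.2.** *Let $\pi:\mathbb Z^r\to\mathbb Z$ be additive, and assume that its kernel meets $\Delta_E+\Delta_E+\Delta_E$ only in $0$. Then $\pi$ is injective on $E$, and four points of $E$ satisfy $a+b=c+d$ if and only if their images do. Further, $E$ is exact at order $p$ if and only if $\pi E$ is.*

**Proof.** Since $0\in\Delta_E$, the assumption also covers sums of one or two differences. This gives the first two statements.

Let $X$ be a clique for $\pi E$ containing $0$. Each $x\in X$ has a unique preimage $\tilde x\in\Delta_E$. If $y\in\Delta_E$ is the preimage of $x-x'$, then $\tilde x-\tilde x'-y=0$ by the assumption. So $\pi$ gives a bijection between the cliques containing $0$ for $E$ and those for $\pi E$.

If $X+t\subseteq\pi E$, then $t=\pi a$ for some $a\in E$. For each $x\in X$ we have $x+t=\pi b$ with $b\in E$, and therefore $\tilde x+a=b$. So the preimage of $X$ fits. The converse is immediate. □

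The row by row numbering $\pi y=y_1+Ny_2+\dots+N^{r-1}y_r$ satisfies the assumption when $N$ exceeds three times the width of $E$ in every coordinate. After a translation, $\pi E$ is a stencil as in (1). Results for integer stencils thus carry over to grids.

## 3. The Fourth and Higher Derivatives

**Theorem 3.1.** *For a stencil $D$ the following are equivalent.*

1. *$D$ is exact at order four.*
2. *$D$ is exact at every order.*
3. *There are $r\ge0$ and positive integers $q_1,\dots,q_r,L_1,\dots,L_r$ such that*
$$
D=\Big\{\sum_{i=1}^r y_iq_i:\ y_i\in\{0,\dots,L_i\}\Big\},
$$
*and $\sum y_iq_i\ne0$ for every nonzero $y\in\mathbb Z^r$ with $|y_i|\le3L_i$ for all $i$.*

The first step below is a discrete version of Lindenstrauss's link between intersections of four balls and the Riesz decomposition property [11]. Steps 2–4 prove, in our setting, the known fact that a finite effect algebra with this property is a product of chains; see [12].

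**Proof.** Write $B=\prod_i\{0,\dots,L_i\}$ and $\pi y=\sum y_iq_i$. On a clique for $B$, coordinate $i$ varies by at most $L_i$, so the clique fits. By Lemma 2.2, statement 3 implies statement 2, which implies statement 1. Assume now that $D$ is exact at order four.

*Step 1: refinement.* Let $a+b=c+d$ with $a,b,c,d\in D$. Consider
$$\{0,\ b-c,\ M-a,\ M-c\}.$$
Up to sign its differences are $b-c$, $M-a$, $M-c$, $M-d$, $M-b$ and $c-a$, so it is a clique. Let it fit by the translation $t$. Using $D=M-D$ we obtain

$$
t,\quad a-t,\quad c-t,\quad b-c+t\ \in D. \tag{3}
$$

With $s=b-c+t$ this gives

$$
a=t+(a-t),\quad b=(c-t)+s,\quad c=t+(c-t),\quad d=(a-t)+s. \tag{4}
$$

*Step 2: reordering.* Call a finite sequence in $D$ *admissible* if all its partial sums are in $D$. Suppose that $x,u,v$ and $x+u+v$ are in $D$. Then $x+v$ is in $D+D$ and equals $(x+u+v)-u\in\Delta$. By (2) it is in $D$. Two adjacent terms of an admissible sequence can therefore be interchanged. It follows that all its permutations and subsequences are admissible.

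*Step 3: atoms.* An *atom* is a nonzero element of $D$ that is not a sum of two nonzero elements of $D$. We show that each $a\in D$ is the sum of an admissible sequence of atoms, unique up to order.

For $a\ne0$ let $q$ be the least nonzero element of $D$ with $a-q\in D$. If $q=u+v$ with nonzero $u,v\in D$, then $a-u=(a-q)+v$ is in $D$ by (2), against the choice of $q$. So $q$ is an atom, and existence follows by induction on $a$.

Let $u_1,\dots,u_k$ be an admissible sequence of atoms with sum $a$, and let $q$ be an atom with $a-q\in D$. We claim that $q$ is one of the $u_j$. Here $k\ge1$, since $a\ge q>0$. Put $a'=a-u_k$ and apply (3) to
$$q+(a-q)=u_k+a'.$$
Since $q$ is an atom, $t=q$ or $t=0$. In the first case $u_k-q\in D$, so $u_k=q$. In the second case $a'-q\in D$, and the claim follows by induction on $k$.

Given two admissible sequences of atoms with the same sum, the last term of one therefore occurs in the other. By Step 2 it can be moved to the end and removed from both. Uniqueness follows by induction.

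*Step 4: the box.* Let $q_1,\dots,q_r$ be the atoms, and let $\nu(a)\in\mathbb Z^r$ record their multiplicities in $a$. Then $\pi\nu(a)=a$.

Suppose that $a,b,a+b\in D$, and let $b'$ be a partial sum of the sequence for $b$. By Step 2, $b-b'\in D$. Hence $a+b'=(a+b)-(b-b')$ is in $D$ by (2). The sequences for $a$ and $b$ can thus be concatenated, and $\nu(a+b)=\nu(a)+\nu(b)$. Together with (4) this shows that

$$
a+b=c+d\ \Longrightarrow\ \nu(a)+\nu(b)=\nu(c)+\nu(d)\qquad(a,b,c,d\in D). \tag{5}
$$

Put $L=\nu(M)$. As $\nu(a)+\nu(M-a)=L$, we have $\nu(D)\subseteq B$, and every $L_i$ is positive. The subsequences of the sequence for $M$ give all points of $B$. So $\nu(D)=B$ and $D=\pi B$.

*Step 5: no short relation.* Let $\pi y=0$ and $|y_i|\le3L_i$ for all $i$. Write $y=y^1+y^2+y^3$ with $y^j\in B-B$. The set $\{0,\pi y^1,\pi y^1+\pi y^2\}$ is a clique. Since it fits, there are $a_1,a_2,a_3\in D$ with $\pi y^j=a_{j+1}-a_j$, where $a_4=a_1$.

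Each $y^j$ has the form $\nu(u)-\nu(v)$ with $u,v\in D$, and then $u+a_j=v+a_{j+1}$. By (5), $y^j=\nu(a_{j+1})-\nu(a_j)$. Summing over $j$ gives $y=0$. □

## 4. The Third Derivative

### 4.1. The Shape of a Stencil

Numbering the points of a grid hides its dimension. The dimension can be recovered by a construction of Freiman; see [13, Section 5.5]. Let $\mathcal F$ be the space of functions $\varphi:D\to\mathbb R$ such that

$$
a+b=c+d\ \Longrightarrow\ \varphi(a)+\varphi(b)=\varphi(c)+\varphi(d).
$$

Choose a basis $1,\varphi_1,\dots,\varphi_r$ of $\mathcal F$. The *shape* of $D$ is the convex hull of the points $(\varphi_1(a),\dots,\varphi_r(a))$, $a\in D$. It is a polytope of dimension $r$, determined up to an invertible affine map. The same definition applies on a grid, and the maps in Lemma 2.2 preserve the shape.

If all functions in $\mathcal F$ are affine on a grid stencil $E$, its shape is $\operatorname{conv}E$. This is the case when $E$ is connected by unit steps, since the increment of $\varphi$ along such a step depends only on the direction.

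The *Hanner polytopes* are built from $[-1,1]$ by repeated use of the product $P_1\times P_2$ and the sum $\operatorname{conv}\big((P_1\times0)\cup(0\times P_2)\big)$. Images under invertible affine maps are included. Up to dimension three they are the segments, parallelograms, parallelepipeds and centrally symmetric octahedra.

**Theorem 4.1** (Hansen and Lima [7]). *Consider a norm on $\mathbb R^r$, $r\ge1$, for which any three pairwise intersecting closed balls, of arbitrary radii, have a common point. Then the unit ball is a Hanner polytope.*

### 4.2. Words and Medians

In this subsection $D$ is exact at order three. Our aim is to pass from this property of one finite set to a property of balls of all radii.

Let $W_k$ be the set of words of length $k$ in the letters $[a]$, $a\in D$, modulo *exchanges*. An exchange replaces the letters in two positions by two letters with the same sum. Concatenation makes $W=\bigcup_{k\ge0}W_k$ a commutative monoid.

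The next two lemmas are an abelian case of the local-to-global theorem for modular graphs of Chalopin, Chepoi, Hirai and Osajda [14]. We give a direct proof, modelled on Garside's cancellation argument [15].

**Lemma 4.2.** *If $[a]u=[b]v$ in $W_k$ and $k\ge2$, there are $c,d\in D$ and $t\in W_{k-2}$ such that*
$$
u=[c]t,\qquad v=[d]t,\qquad a+c=b+d.
$$
*In particular, $W$ is cancellative.*

**Proof.** For $k=2$ this holds because exchanges preserve sums. Let $k\ge3$ and use induction. For pairs in $D\times W_{k-1}$, write $(a,u)\sim(b,v)$ when the conclusion holds. This relation is reflexive.

Regard a word as the pair formed by its first letter and the class of the remaining letters. An exchange that avoids the first position leaves this pair unchanged. An exchange that uses the first position gives a related pair. It is therefore enough to prove that $\sim$ is transitive.

Let $(a,u)\sim(b,v)\sim(a',u')$, so that
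$$
u=[c]t,\qquad v=[d]t=[d']t',\qquad u'=[c']t',
$$
with $a+c=b+d$ and $a'+c'=b+d'$. The induction hypothesis, applied to $[d]t=[d']t'$, gives $t=[s]w$ and $t'=[s']w$ with $d+s=d'+s'$. Hence

$$
a+c+s=a'+c'+s'. \tag{6}
$$

By (2), the numbers $M-c-s$ and $M-c'-s'$ are in $\Delta$. By (6), their difference is $a-a'$. Together with $0$ they form a clique. Let it fit by the translation $j$. Using $D=M-D$, we find that
$$j,\qquad h=c+s-j,\qquad h'=c'+s'-j$$
all belong to $D$. Thus $u=[h][j]w$ and $u'=[h'][j]w$, and (6) gives $a+h=a'+h'$. This proves transitivity.

When $a=b$ we get $c=d$, and so $u=v$. □

Put $z=[0][M]$, and note that $z=[a][M-a]$ for every $a\in D$. Identify $u,v\in W$ when $uz^i=vz^j$ for some $i,j\ge0$. The quotient is an abelian group $G$, which we write additively. It has generators $g_a$, $a\in D$, and the defining relations

$$
g_a+g_b=g_c+g_d\quad\text{if }a+b=c+d,\qquad\qquad g_0+g_M=0. \tag{7}
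$$

The generating set is symmetric, since $-g_a=g_{M-a}$. Identified words have lengths of the same parity, so the Cayley graph of $G$ is bipartite. If they have the same length, then $i=j$, and cancellation shows that they are equal in $W$.

A *median* of three points in a metric space is a point $\mu$ with
$$\operatorname{dist}(x,\mu)+\operatorname{dist}(\mu,x')=\operatorname{dist}(x,x')$$
for each of the three pairs $x,x'$.

**Lemma 4.3.** *Any three vertices of the Cayley graph of $G$ have a median.*

**Proof.** By translation, let one vertex be $0$. Suppose that $g$ is at distance $k\ge2$ from $0$, and that its neighbors $g-g_a$ and $g-g_b$ are at distance $k-1$. Represent these neighbors by $u,v\in W_{k-1}$. The words $[a]u$ and $[b]v$ have the same length and both represent $g$, so they are equal in $W$. The word $t$ from Lemma 4.2 then represents a common neighbor of $g-g_a$ and $g-g_b$ at distance $k-2$ from $0$.

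Among the shortest paths joining the other two vertices, choose one that minimizes the sum of the distances from its vertices to $0$. The distance to $0$ changes by exactly one along each edge. It has no interior local maximum, since such a vertex could be replaced by the common neighbor just found. So it first decreases and then increases, where either part may be empty. The vertex where it is least is a median. □

### 4.3. The Classification of Shapes

**Theorem 4.4.** *A polytope of positive dimension is the shape of some stencil that is exact at order three if and only if it is a Hanner polytope.*

**Proof.** *Necessity.* Let $D$ be exact at order three. By (7), the homomorphisms $G\to\mathbb R$ are the functions in $\mathcal F$ with $\varphi(0)+\varphi(M)=0$. They form a complement to the constants in $\mathcal F$.

A basis of them defines a homomorphism $\theta:G\to\mathbb R^r$. Since $G$ is finitely generated, $\theta$ has finite kernel and its image is a lattice of full rank. The shape is
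$$P=\operatorname{conv}\{\theta g_a:a\in D\}=-P.$$
Let $\|\cdot\|$ be the norm with unit ball $P$, and let $|g|$ be the graph distance from $0$ to $g$. There is a constant $C$ such that

$$
\|\theta g\|\le|g|\le\|\theta g\|+C\qquad\text{for all }g\in G. \tag{8}
$$

The first inequality is the triangle inequality. For the second, write $\theta g=\sum_a\lambda_a\theta g_a$ with $\lambda_a\ge0$ and $\sum_a\lambda_a=\|\theta g\|$. The image of $g-\sum_a\lfloor\lambda_a\rfloor g_a$ has norm at most $m$, and only finitely many elements of $G$ have this property.

We now pass to the limit, as is done for Helly graphs in [9]. Given $x_1,x_2,x_3\in\mathbb R^r$, choose $g_{i,N}\in G$ with $\theta g_{i,N}/N\to x_i$ as $N\to\infty$. Let $\mu_N$ be a median of these three vertices. By (8), for $i\ne j$,
$$
\|\theta(g_{i,N}-\mu_N)\|+\|\theta(\mu_N-g_{j,N})\|\le\|\theta(g_{i,N}-g_{j,N})\|+C.
$$
The points $\theta\mu_N/N$ are therefore bounded, and any limit point $\mu$ is a median of $x_1,x_2,x_3$ for the norm.

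Suppose that balls with centers $x_i$ and radii $R_i$ intersect pairwise, and put $\alpha_i=\|x_i-\mu\|$. Then $\alpha_i+\alpha_j\le R_i+R_j$ for $i\ne j$. If $\mu$ is not in all three balls, say $\alpha_1>R_1$, move from $\mu$ toward $x_1$ by the distance $\alpha_1-R_1$. The new point is in the first ball. Its distance to $x_j$ is at most $\alpha_j+\alpha_1-R_1\le R_j$ for $j=2,3$. By Theorem 4.1, $P$ is a Hanner polytope.

*Sufficiency.* The vertex sets of the Hanner polytopes are built from $\{-1,1\}$ by the operations
$$E_1\times E_2\qquad\text{and}\qquad(E_1\times0)\cup(0\times E_2).$$
Each such set $E$ satisfies $E=-E$. It also has a linear function $\ell$ that takes only the values $\pm1$ on it: use $\ell_1$ for the product and $\ell_1+\ell_2$ for the sum. We prove by induction that $E$ is exact at order three and that all functions in $\mathcal F$ are affine. Both statements hold for $\{-1,1\}$.

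For a product, a clique projects to a clique for each factor, so it fits. The identity
$$\varphi(a,b)+\varphi(a_0,b_0)=\varphi(a,b_0)+\varphi(a_0,b)$$
shows that each $\varphi\in\mathcal F$ is affine.

For a sum, $\varphi(a)+\varphi(-a)$ is constant on $E$. After subtracting a constant, $\varphi$ is odd. It is then linear on each $E_i$, and hence on $E$. Further,
$$
\Delta_E=(\Delta_{E_1}\times0)\ \cup\ (0\times\Delta_{E_2})\ \cup\ (E_1\times E_2).
$$
Call the differences in the last set *mixed*. They are the ones on which $\ell_1$, applied to the first component, is odd. The three cyclic differences of a three-point clique sum to zero, so none or two of them are mixed.

If none is mixed, all three lie in the same factor, since otherwise one factor would contain exactly one of them. The clique then fits by induction. If two are mixed, translate the clique to $\{0,(a_1,a_2),(b_1,b_2)\}$ with $a_i,b_i\in E_i$. The third difference is not mixed, so we may assume $a_2=b_2$. Subtracting $(0,a_2)$ places the clique in $E$.

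Thus $E$ is exact at order three and has shape $\operatorname{conv}E$. Lemma 2.2 turns it into an integer stencil. □

### 4.4. Stencils of the Same Shape

At order three the shape leaves much freedom.

**Proposition 4.5.** *Let $\Sigma$ be a set of nonnegative integers that is closed under addition and contains $0$ and all integers from $\gamma\ge1$ on. If $M\ge4\gamma$, then $D=\Sigma\cap(M-\Sigma)$ is exact at order three, and its shape is a segment.*

**Proof.** The set $D$ is symmetric and contains all integers in $[\gamma,M-\gamma]$. For $x=a-b\in\Delta$ we have $M-x=(M-a)+b\in\Sigma$.

After a translation and possibly a reflection, a clique of at most three points is $\{0,v,w\}$ with $0\le v\le w-v$. If $w\le M-2\gamma$, it fits with $t=\gamma$. Otherwise $w\ge w-v>\gamma$. Adding $M-w$ gives the points $M-x$ for $x=w,\,w-v,\,0$. Each such $x$ lies in both $\Sigma$ and $\Delta$, so these points lie in $D$.

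A function in $\mathcal F$ is affine on $[\gamma,M-\gamma]$. The relation $x+(2\gamma-x)=\gamma+\gamma$ for $x<\gamma$, and its mirror image, show that it is affine on all of $D$. □

For $M\ge4$ take $\gamma=\lfloor M/4\rfloor$. Then $\Sigma$ may contain any subset of the integers in $[\gamma/2,\gamma)$. This gives at least $2^{\lfloor M/8\rfloor}$ stencils with largest offset $M$ that are exact at order three. Only $2^{O(\log^2M)}$ stencils with that offset are exact at order four, since in Theorem 3.1 we have $2^r\le M+1$ and $q_i,L_i\le M$.

## 5. A Comparison Between Induced and Attained Storage

When a stencil is not exact, almost all stored diagonals can be zero.

**Theorem 5.1.** *Let $p\ge3$. Every stencil with $m$ points satisfies*
$$
|\mathbb I_p|\le p!\,m^{p-2}\,|\mathbb A_p|.
$$
*For every even $m$ there is a stencil with $m$ points whose Hessian diagonals form a full band and for which*
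$$
|\mathbb I_p|\ge\frac{m^{p-2}}{4^{p-1}(p-1)!}\,|\mathbb A_p|.
$$

**Proof.** For each $x\in\Delta$ fix one pair $(a,b)$ in $D$ with $a-b=x$, and append $p-2$ arbitrary elements of $D$. This gives $|\Delta|m^{p-2}$ tuples, no two of which are translates. At most $p!$ of them belong to one diagonal, so $|\mathbb A_p|\ge|\Delta|m^{p-2}/p!$. The first bound follows from $|\mathbb I_p|\le|\Delta|^{p-1}$ and $|\Delta|\le m^2$.

For $m=2k$ take $D=\{0,1,\dots,k-1\}\cup\{k,2k,\dots,k^2\}$. Then $I=\{0,\dots,k^2\}$, so
$$|\mathbb I_p|=\binom{k^2+p-1}{p-1}\ge\frac{k^{2p-2}}{(p-1)!},$$
while $|\mathbb A_p|\le m^p$. □

For odd $m=2k+1$, adding the offset $k^2+k$ gives an example of the same order.

## 6. Examples

A grid stencil is *convex* if it consists of all lattice points in its convex hull.

**Corollary 6.1.** *A convex stencil $E\subset\mathbb Z^2$ that is not contained in a line is exact at order three if and only if $\operatorname{conv}E$ is a parallelogram.*

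**Proof.** If $E$ is exact, it is centrally symmetric by Lemmas 2.1 and 2.2, so its hull has at least four vertices. Koelman [16] proved that the toric ideal of a lattice polygon with more than three boundary lattice points is generated by quadrics. All affine dependencies in $E$ thus follow from relations $a+b=c+d$, and the shape is $\operatorname{conv}E$. By Theorem 4.4 it is a parallelogram.

Conversely, let $\ell_1,\ell_2$ be nonzero linear functions that are constant along the two pairs of sides. In a three-point clique, each $\ell_i$ takes its least and greatest values at a pair of distinct points. The two pairs share a point. Translate that point to the vertex at which $\ell_1$ and $\ell_2$ are extreme in the same sense. Each $\ell_i$ varies no more on the clique than on $E$, so the clique lands in $E$. □

**Corollary 6.2.** *Let $r\ge2$, and let $E\subset\mathbb Z^r$ be a convex stencil with more than one point that is invariant under permutations and sign changes of the coordinates. Then $E$ is exact at order three if and only if it is*
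$$\{y:\|y\|_\infty\le R\}\qquad\text{or}\qquad\{y:\|y\|_1\le R\}$$
*for some positive integer $R$. It is exact at order four only in the first case.*

**Proof.** The set $E$ is connected by unit steps and contains the unit vectors. If it is exact at order three, $P=\operatorname{conv}E$ is therefore a Hanner polytope. Induction on the construction of $P$ shows that $\ell^Tv=\pm1$ for every vertex $v$ and every facet hyperplane $\ell^Ty=1$.

By symmetry we may take $\ell,v\ge0$. For each permutation $\sigma$ the products $\ell_iv_{\sigma(i)}$ sum to one, and changing one sign gives $1-2\ell_iv_{\sigma(i)}=\pm1$. So exactly one product is nonzero, and it equals one. Since this holds for all $\sigma$, one of $\ell,v$ has a single nonzero coordinate and the other has all coordinates equal. Fixing $v$ and varying $\ell$ shows that $P$ is a ball for $\|\cdot\|_1$ or $\|\cdot\|_\infty$.

The cube is exact at every order. For the $\ell_1$ ball, the coordinatewise median of three lattice points is a median for the norm. The argument with three balls in Theorem 4.4, carried out with unit steps, gives exactness at order three.

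Finally, consider the clique $\{(R,0),(0,R),(R,1),(1-R,0)\}$, with all other coordinates zero. A point $y$ within distance $R$ of all four must satisfy $y_1-y_2=0$ and $y_1+y_2=1$. No lattice point does, so the clique does not fit. □

Table 1 gives some counts. There are $2|I|-1$ diagonals with a repeated index. In addition there is one attained diagonal for each translation class of three-point subsets, and one induced diagonal for each translation class of three-point cliques.

**Table 1:** Attained and induced diagonals of the third derivative.

| Stencil | Points | Hessian diagonals | Attained | Induced |
|---|---|---|---|---|
| $\{0,1,3\}$ | 3 | 4 | 8 | 10 |
| $\{0,1,2,3,6,9\}$ | 6 | 10 | 37 | 55 |
| $\{0,\pm e_1,\pm e_2\}$ | 5 | 7 | 23 | 23 |
| $\{0,\pm e_1,\pm e_2,\pm(e_1-e_2)\}$ | 7 | 10 | 44 | 46 |
| $\{-1,0,1\}^2$ | 9 | 13 | 73 | 73 |

The five-point stencil in the third row is exact at order three. It fails at order four, where the unit square is a clique that does not fit.

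The nine-point cross $\{0,\pm e_1,\pm2e_1,\pm e_2,\pm2e_2\}$ shows that a Hanner shape does not by itself give exactness. Its shape is a parallelogram, but the clique $\{(0,0),(1,1),(2,2)\}$ does not fit.
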